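\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\PRLsec}[1]{\emph{#1---}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Walsh complexity of neural quantum states beyond the tame regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang's tame-majorant bound limits the Walsh complexity of additive neural quantum states, but for $\tanh$ it is void once a row of weights has $\ell_1$ norm $\pi/2$. We prove a ceiling that survives saturation. Consider a $\tanh$ network on $N$ spins with arbitrary width and biases, whose hidden weight matrices have operator norm at most $s$. Up to depth $c\log N/\log(2s)$, its output lies within $\exp(-N^{\Omega(1)})$, relative to the readout norm, of a function of Walsh complexity $\exp(o(N))$. Its overlap with every Walsh-flat state is correspondingly small. The same holds for sigmoid, softplus and GELU, and the hypothesis includes the usual weight scale, at which row sums grow as $\sqrt N$. For oscillating activations we prove such a ceiling up to depth of order $\sqrt{\log N}$. Both depth scales are optimal: at fixed $s\ge6$, the dimerized graph state needs depth $\Theta(\log N)$ with $\tanh$ and $\Theta(\sqrt{\log N})$ with $\cos$.
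\end{abstract}

\maketitle

Neural quantum states (NQS) store the coefficients of a many-body wavefunction in a neural network~\cite{CarleoTroyer}. To show that a given network class misses a given state, one needs a quantity that the state has in abundance and the networks cannot produce. For additive networks, Wang~\cite{Wang} proposed the Walsh complexity
\begin{equation}
\|g\|_W\equiv\sum_{S\subseteq[N]}|\widehat g(S)|,
\end{equation}
and bounded it by a recursion involving the absolute Taylor series of the activation, the largest row sum $\mathcal W$ of the weights, and the largest bias $B$. For polynomial activations and polynomially bounded parameters, this excludes Walsh-flat states up to logarithmic depth. For $\tanh$, the recursion diverges in its first step as soon as $B+\mathcal W\ge\pi/2$.

The closest later work is that of Paul \emph{et al.}~\cite{Walshness}, who follow the Walsh degree from layer to layer. For states of extensive mean degree, and at sufficiently small constant infidelity, they obtain depth lower bounds $\Omega(\log N)$ for polynomial activations and, under their assumptions, $\Omega(\log N/\log\log N)$ for analytic ones. Other obstructions restrict the number of neurons or wires~\cite{Paul,LRWW}. Related work on smooth networks bounds derivatives at random initialization~\cite{DFZ} and separates constant from logarithmic depth in a learning problem~\cite{RWL}.

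The usual weight scale is difficult for any argument based on row sums. A Gaussian matrix with $\Theta(N)$ rows and columns and entries of variance $1/N$ has $\mathcal W=\Theta(\sqrt N)$ with high probability. Approximating $\tanh$ uniformly on a range of that size costs a factor of order $\sqrt N$ in degree, so two hidden layers already use up the available degree. The operator norm of the same matrix, however, is $O(1)$.

Our main theorem assumes only a bound on operator norms. For $\tanh$ and similar activations it gives a stretched-exponential Walsh tail up to logarithmic depth, for every choice of weights, width and biases. This extends the conclusion of Ref.~\cite{Wang} from polynomial activations to saturating ones. It also removes the $\log\log N$ loss found in Ref.~\cite{Walshness}, and replaces constant infidelity by an overlap $\exp(-N^{\Omega(1)})$. A second theorem covers oscillating activations, and explicit networks show that both depth ranges have the right order.

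\PRLsec{A canonical example and the smoothed Walsh complexity}
We use the conventions of Ref.~\cite{Wang}. A state $\psi$ is described by $f=2^{N/2}\psi$ on $\{\pm1\}^N$. With $\E$ the uniform average, $\langle f,g\rangle=\E f^*g$ and $\|f\|_2^2=\langle f,f\rangle$. The Walsh coefficients are $\widehat f(S)=\E f\chi_S$, where $\chi_S=\prod_{i\in S}\sigma_i$~\cite{ODonnell}, and $f^{>k}$ is the part of the expansion with $|S|>k$. For even $N$, two normalized states with flat spectrum $|\widehat f(S)|=2^{-N/2}$ are
\begin{equation}
f_{XZ}=\prod_{i=1}^{N/2}\frac{1+\sigma_{2i-1}+\sigma_{2i}-\sigma_{2i-1}\sigma_{2i}}{2},
\qquad
f_Y=e^{i\pi\Sigma/4},\qquad \Sigma\equiv\sum_j\sigma_j .
\end{equation}
The first is the dimer benchmark of Ref.~\cite{Wang}, and the second is a $y$-polarized product state.

A single neuron shows what can be expected outside the tame regime. For even $N$ and $0<\beta\le N^{-1/2}$, Appendix~\ref{app:examples} gives
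\begin{equation}
2^{-N/2}\,\|\tanh(\beta\Sigma)\|_W\ \ge\ |\langle f_Y,\tanh(\beta\Sigma)\rangle|\ \ge\ \tfrac{3}{16}\,e^{-\pi^2/(8\beta)} .
\label{eq:neuron}
\end{equation}
At $\beta=4/N$ the row sum is $4$ and the Walsh complexity is already exponential. At $\beta=N^{-1/2}$ the operator norm is $1$ and the Walsh complexity is $2^{N/2-O(\sqrt N)}$, close to the maximum. No refinement of the majorant recursion can therefore give a subexponential bound on $\|g\|_W$ itself.

We instead allow a small error, and define the smoothed Walsh complexity
\begin{equation}
\|g\|_{W,\varepsilon}\equiv\min\{\|h\|_W:\ \|g-h\|_2\le\varepsilon\}.
\end{equation}
For normalized $f$ and $g$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\langle f,g\rangle|\le\|\widehat f\|_\infty\|g\|_{W,\varepsilon}+\varepsilon,
\qquad
\|g^{>k}\|_2\le\varepsilon\ \Longrightarrow\ \|g\|_{W,\varepsilon}\le(N+1)^{k/2},
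\label{eq:overlap}
\end{equation}
since at most $(N+1)^k$ sets have $|S|\le k$. The task is thus to bound the Walsh tail of a network.

\PRLsec{Expressibility beyond the tame regime}
The architecture is that of Ref.~\cite{Wang}, with depth $D\ge2$:
\begin{equation}
u^{(1)}=\sigma,\qquad
z^{(\ell)}=W^{(\ell)}u^{(\ell-1)}+b^{(\ell)},\quad
u^{(\ell)}=\eta(z^{(\ell)})\quad(2\le\ell\le D),\qquad
g=a\cdot u^{(D)}+b .
\label{eq:mlp}
\end{equation}
Hidden parameters are real, and the readout $a,b$ may be complex. Widths and biases are unrestricted. We write $|\cdot|$ for the Euclidean norm, and let $s\ge1$ be any number with
\begin{equation}
\|W^{(\ell)}\|_{\rm op}\le s\qquad(2\le\ell\le D).
\end{equation}
We use two conditions on a smooth activation $\eta:\mathbb R\to\mathbb R$, with a constant $\kappa\ge1$:
\begin{align}
|\eta^{(m+1)}(x)|&\le m!\,\kappa^m &&(x\in\mathbb R,\ m\ge0),\label{eq:A}\\
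|\eta''(x)|&\le\kappa/(1+x^2) &&(x\in\mathbb R).\label{eq:B}
\end{align}
By Cauchy's estimate, Eq.~\eqref{eq:A} holds if $\eta$ is $1$-Lipschitz and $\eta'$ is bounded and holomorphic on a strip around the real axis. Equation~\eqref{eq:B} excludes persistent oscillation. Both hold for $\tanh$ with $\kappa=3$. They also hold for sigmoid, softplus, GELU and SiLU, after absorbing a constant factor into the weights. The functions $\sin$ and $\cos$ satisfy only Eq.~\eqref{eq:A}, with $\kappa=1$.

Our main result is the following (see Appendix~\ref{app:main} for the proof).

\textbf{Theorem 1 (logarithmic-depth bound).}
There is an absolute constant $c>0$ such that, if $\eta$ satisfies Eqs.~\eqref{eq:A} and \eqref{eq:B} and
\begin{equation}
D\le \frac{c\,\log N}{\log(2\kappa s)},
\label{eq:depth}
\end{equation}
then
\begin{equation}
\big\|g^{>N^{0.99}}\big\|_2\le |a|\,e^{-N^{0.01}} .
\label{eq:main}
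\end{equation}

Equation~\eqref{eq:overlap} converts this into an expressibility statement.

\textbf{Corollary.}
Assume in addition that $\|g\|_2=1$ and $|a|\le1/\varepsilon$, where $\varepsilon=\exp(-N^{0.01}/2)$. Then $\|g\|_{W,\varepsilon}=\exp(o(N))$. Every normalized target with $\|\widehat f\|_\infty=e^{-\Omega(N)}$, in particular $f_{XZ}$, satisfies $|\langle f,g\rangle|\le2\varepsilon$ for large $N$.

Without Eq.~\eqref{eq:B}, we obtain tail bounds that do not involve $N$ (see Appendix~\ref{app:free}).

\textbf{Theorem 2 (size-free majorant bounds).}
Assume Eq.~\eqref{eq:A}.

(i) With $L=(4\kappa)^Ds^{D(D+1)/2}$, every $k\ge L^2$ satisfies
\begin{equation}
\|g^{>k}\|_2\le 2\,|a|\,2^{-\sqrt k/L}.
\end{equation}

(ii) If $\sum_i|W^{(\ell)}_{ji}|\le\mathcal W$ in all hidden layers, where $\mathcal W\ge2$, and $L'=6\kappa\mathcal W^{D-1}$, then every $k\ge L'$ satisfies
\begin{equation}
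\|g^{>k}\|_2\le 2\,\|a\|_{\ell^1}\,e^{-k/L'} .
\end{equation}

Part (ii) is a by-product, recorded for comparison with Ref.~\cite{Wang}. In the parameters used there, it allows any row sum and any bias. For normalized $g$ with polynomially bounded $\|a\|_{\ell^1}$, it excludes flat targets for $D\le(1-\delta)\log_{\mathcal W}N$, for each fixed $\delta>0$.

At fixed $D$, $s$ and $|a|$, part (i) with $k=N/4$ bounds the overlap with flat targets by $e^{-\Omega(\sqrt N)}$, because a flat state has exponentially small weight on $|S|\le N/4$. Equation~\eqref{eq:neuron} shows that the exponent $\sqrt N$ is optimal.

The two theorems differ in how they treat a spin flip. A flip is a finite step, so the slope of the activation along it depends on both the neuron and the flipped spin. Such entrywise factors can raise the operator norm of the discrete Jacobian, and our estimate pays $s^{\ell}$ for this in layer $\ell$. This is the origin of $s^{D^2/2}$ in Theorem 2.

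For Theorem 1 we avoid this loss in three stages. First, a fractional Walsh moment shows that, at a typical configuration, little of the Jacobian sits on neurons whose gradient is large compared with their preactivation. Second, the Jacobian is then nearly constant on a Hamming ball of radius $N^{0.6}$, and such balls cover all but an $\exp(-N^{\Omega(1)})$ fraction of the cube. Third, analyticity bounds differences of high order inside each ball.

The hypotheses deserve two comments. Analyticity cannot be replaced by a Lipschitz condition: a ReLU network represents $f_{XZ}$ exactly with $D=3$, $s=1$ and $|a|=\mathrm{poly}(N)$. Some bound on $|a|$ is also needed, since $\tanh$ neurons with arbitrarily small weights span all functions on the cube. Both facts are checked in Appendix~\ref{app:examples}. Nonlinear polynomial activations lie outside Eq.~\eqref{eq:A}, and for them the exact degree bound of Ref.~\cite{Walshness} applies.

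\PRLsec{Exact representations and depth thresholds}
Fix $s\ge6$ and let $N$ be even. Let $D_\eta$ be the least depth of a network with operator norms at most $s$ that satisfies $\|g\|_2=1$, $|a|\le N$ and $|\langle f_{XZ},g\rangle|\ge1/2$.

\textbf{Theorem 3 (depth thresholds).}
For all sufficiently large even $N$, with absolute implied constants,
\begin{equation}
D_{\tanh}=\Theta(\log_sN),\qquad D_{\cos}=\Theta\big(\sqrt{\log_sN}\big).
\end{equation}
Both upper bounds are attained by exact representations of width at most $N$.

The $\tanh$ network is a tree of parity gates with fixed fan-in. The $\cos$ network uses the fact that all rows of a Hadamard matrix give the same count modulo two, a device used by Zhu and Ren to control the Lipschitz constant of a depth-three ReLU network~\cite{ZhuRen}. We iterate it. Each layer returns many copies of every parity, and these copies pay for a larger fan-in in the next layer (Appendix~\ref{app:examples}). It follows that the quadratic growth of $\log L$ with $D$ is necessary, and that Theorem 1 fails without Eq.~\eqref{eq:B}.

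\PRLsec{Discussion}
Reference~\cite{Wang} gives a depth-$3$ $\tanh$ network for $f_{XZ}$ and relates saturation to threshold circuits, for which lower bounds are scarce. Theorem 1 quantifies the price of that construction. At constant depth, any $\tanh$ network with nonnegligible overlap needs either a hidden operator norm $N^{\Omega(1)}$ or a readout of size $\exp(N^{\Omega(1)})$, whatever its width. Simulating general threshold circuits may require such operator norms, so no new bound on those circuits follows.

Theorem 1 is asymptotic. We have not optimized $c$ or the exponents in Eq.~\eqref{eq:main}, and the theorem says nothing at the sizes accessible to full-cube numerics. It remains open whether, under Eq.~\eqref{eq:B}, Theorem 2(i) holds with $L=(2\kappa s)^{O(D)}$.

\appendix

\section{Lemma: Basic calculus for higher differences}
\label{app:calculus}

Let $d$ be the Hamming distance, and let $\sigma^T$ be $\sigma$ with the spins in $T$ flipped. Put $\partial_ih(\sigma)=h(\sigma^{\{i\}})-h(\sigma)$, $\nabla h=(\partial_ih)_i$ and $\partial_T=\prod_{i\in T}\partial_i$. Since $\eta$ is $1$-Lipschitz,
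\begin{equation}
|u^{(\ell)}(\sigma)-u^{(\ell)}(\sigma')|\le|z^{(\ell)}(\sigma)-z^{(\ell)}(\sigma')|\le2s^{\ell-1}\sqrt{d(\sigma,\sigma')}.
\label{eq:lip}
\end{equation}
Fix a center $\sigma_*$ and a radius $\rho\in\mathbb N\cup\{\infty\}$. For scalar or vector-valued $h$ and $r\ge0$, define
\begin{equation}
|h|_r(\sigma)=\Big(\frac1{r!}\sum_{|T|=r}|\partial_Th(\sigma)|^2\Big)^{1/2},\qquad
[h]_r=\max_{d(\sigma,\sigma_*)\le\rho-r}|h|_r(\sigma),\qquad
M_h(x)=\sum_{r\ge1}[h]_r\,x^r ,
\end{equation}
with $[h]_r=0$ for $r>\rho$. The symbol $\ll$ denotes coefficientwise comparison of power series. We write $\phi[x_0,\dots,x_m]$ for a divided difference, with repeated nodes allowed. Its modulus is at most $\sup|\phi^{(m)}|/m!$.

Part (2) below is a discrete Fa\`a di Bruno formula; see Refs.~\cite{FloaterLyche,DuarteTorres} for formulas of this kind. The passage from higher differences to tails in part (4) is standard~\cite{Tal}.

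\textbf{Lemma 1.} Let $f,h$ be scalar functions on the cube. In compositions, $h$ is real and $\phi:\mathbb R\to\mathbb R$ is smooth.
\begin{itemize}
\item[(1)] \textit{(Products)} $\partial_T(fh)(\sigma)=\sum_{B\subseteq T}\partial_Bf(\sigma)\,\partial_{T\setminus B}h(\sigma^B)$.
\item[(2)] \textit{(Composition)} For $T\ne\varnothing$,
\begin{equation}
\partial_T(\phi\circ h)(\sigma)=\sum_{m\ge1}\sum_{(B_1,\dots,B_m)}\phi[h(\sigma_0),\dots,h(\sigma_m)]\prod_{n=1}^m\partial_{B_n}h(\sigma_{n-1}).
\label{eq:chain}
\end{equation}
The inner sum is over ordered partitions of $T$ into nonempty sets. In this formula $\sigma_n$ denotes the configuration $\sigma^{B_1\cup\dots\cup B_n}$, and $\sigma_0=\sigma$.
\item[(3)] \textit{(Majorants)} If $d(\sigma,\sigma_*)\le\rho-r$, then $|fh|_r(\sigma)\le\sum_{q=0}^r|f|_q(\sigma)\,[h]_{r-q}$. If $|\phi^{(m)}|\le m!\,c_m$ for $m\ge1$, then $M_{\phi\circ h}\ll\sum_{m\ge1}c_mM_h^m$.
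\item[(4)] \textit{(Tails)} For every integer $1\le r\le k$,
\begin{equation}
\|h^{>k}\|_2\le\Big(\frac{r}{2\sqrt k}\Big)^r\,\big\|\,|h|_r\big\|_2 .
\label{eq:tail}
\end{equation}
\end{itemize}

\textit{Proof.}
\emph{(1)} For one index, $\partial_i(fh)(\sigma)=f(\sigma)\partial_ih(\sigma)+\partial_if(\sigma)h(\sigma^{\{i\}})$. Apply this once for each $i\in T$.

\emph{(2)} For $\phi(x)=x^p$, iterating (1) gives a sum over $p$-tuples of disjoint, possibly empty sets with union $T$. Group the tuples by their sequence $(B_1,\dots,B_m)$ of nonempty members. The empty members contribute
\[
\sum_{e_0+\dots+e_m=p-m}\ \prod_{n=0}^mh(\sigma_n)^{e_n},
\]
which is the divided difference of $x^p$. This proves the formula for polynomials. A general $\phi$ can be replaced, without changing either side, by a polynomial that agrees with it to order $N$ at the finitely many values of $h$.

\emph{(3)} Fix block sizes $r_1,\dots,r_m$ with sum $r$. A set of size $r$ has $r!/\prod_nr_n!$ ordered partitions with these sizes. Hence, for any array $X$ indexed by disjoint blocks,
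\begin{equation}
\frac1{r!}\sum_{|T|=r}\Big|\sum_{B_1\cup\dots\cup B_m=T}X(B_1,\dots,B_m)\Big|^2
\le\frac1{r_1!\cdots r_m!}\sum_{B_1,\dots,B_m}|X(B_1,\dots,B_m)|^2 .
\label{eq:CS}
\end{equation}
Apply this to the terms of Eq.~\eqref{eq:chain}, bounding the divided difference by $c_m$. Sum over $B_m$ first, then over $B_{m-1}$, and so on. The point $\sigma_{n-1}$ depends only on earlier blocks, and $d(\sigma_{n-1},\sigma_*)\le\rho-r_n$. The right side of Eq.~\eqref{eq:CS} is therefore at most $(c_m\prod_n[h]_{r_n})^2$. The triangle inequality over $m$ and the block sizes proves the composition bound. The product bound follows from (1) in the same way.

\emph{(4)} We have $\partial_T\chi_S=(-2)^{|T|}\chi_S$ if $T\subseteq S$, and $\partial_T\chi_S=0$ otherwise. Thus
\[
\E|h|_r^2=\frac{4^r}{r!}\sum_S\binom{|S|}{r}|\widehat h(S)|^2 .
\]
Now use $r!\le r^r$, and $\binom{|S|}r\ge(k/r)^r$ for $|S|>k$.
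\hfill$\square$

\section{Theorem: Size-free majorant bounds}
\label{app:free}

\textit{Proof of Theorem 2(i).}
Take $\rho=\infty$. With suprema over complex unit vectors $v$, set
\[
U_\ell(x)=\sum_{r\ge1}x^r\sup_{v}\,[v\cdot u^{(\ell)}]_r ,\qquad\text{so that } U_1(x)=2x .
\]
Fix $\ell\ge2$, and write $z=z^{(\ell)}$ and $\zeta_r=\sup_v[v\cdot z]_r$. Then $\sum_{r\ge1}\zeta_rx^r\ll sU_{\ell-1}(x)$, and $[z_j]_r\le\zeta_r$ for each neuron $j$.

Fix a unit vector $v$, a point $\sigma$ and block sizes $r_1,\dots,r_m$ with sum $r$. By Eq.~\eqref{eq:chain}, the corresponding terms of $\partial_T(v\cdot\eta(z))(\sigma)$ are
\[
X=\sum_jv_jP_j\;\eta[x_{j,0},\dots,x_{j,m}]\;\partial_{B_m}z_j(\sigma_{m-1}),
\qquad
P_j=\prod_{n<m}\partial_{B_n}z_j(\sigma_{n-1}),\quad x_{j,n}=z_j(\sigma_n).
\]
Split $X=X'+X''$ according to the identity
\[
\eta[x_0,\dots,x_m]=\eta[x_0,\dots,x_{m-1},x_{m-1}]+(x_m-x_{m-1})\,\eta[x_0,\dots,x_{m-1},x_{m-1},x_m].
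\]
By Eq.~\eqref{eq:A}, the two divided differences on the right are bounded by $\kappa^{m-1}$ and $\kappa^m/2$.

Fix $B_1,\dots,B_{m-1}$. In $X'$ the coefficient of $\partial_{B_m}z_j$ does not depend on $B_m$, so
\[
\frac1{r_m!}\sum_{B_m}|X'|^2\le\kappa^{2m-2}\zeta_{r_m}^2\sum_j|v_jP_j|^2 .
\]
For $X''$, Cauchy--Schwarz in $j$ and Eq.~\eqref{eq:lip} give
\[
|X''|^2\le\kappa^{2m}s^{2\ell-2}r_m\sum_j|v_jP_j|^2\,|\partial_{B_m}z_j(\sigma_{m-1})|^2,
\]
and hence
\[
\frac1{r_m!}\sum_{B_m}|X''|^2\le\kappa^{2m}s^{2\ell-2}r_m\,\zeta_{r_m}^2\sum_j|v_jP_j|^2 .
\]
Now sum over $B_{m-1},\dots,B_1$ for each $j$ separately, and use $\sum_j|v_j|^2=1$. By Eq.~\eqref{eq:CS} and $1+\sqrt{r_m}\le2^r$, these block sizes contribute at most $s^{\ell-1}\kappa^m2^r\prod_n\zeta_{r_n}$ to $|v\cdot\eta(z)|_r(\sigma)$. Therefore
\begin{equation}
U_\ell(x)\ll s^{\ell-1}\sum_{m\ge1}\big(\kappa s\,U_{\ell-1}(2x)\big)^m .
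\end{equation}
In particular, $U_\ell(x)\le2\kappa s^\ell U_{\ell-1}(2x)$ whenever $x\ge0$ and the right side is at most $1$.

Put $L_1=2$ and $L_\ell=4\kappa s^\ell L_{\ell-1}$. By induction, $U_\ell(x)\le L_\ell x$ for $0\le x\le1/L_\ell$. Since $L_D\le L$, we obtain $|g|_r\le|a|L^r$ everywhere for all $r\ge1$. Equation~\eqref{eq:tail} with $r=\lfloor\sqrt k/L\rfloor$ gives $\|g^{>k}\|_2\le|a|2^{-r}$, which proves the claim.
\hfill$\square$

\textit{Proof of Theorem 2(ii).}
Let $x=1/L'$ and $V_h=\sum_{r\ge1}x^r\max_\sigma\sum_{|T|=r}|\partial_Th(\sigma)|$. Summing absolute values in Eq.~\eqref{eq:chain}, last block first, gives $V_{\eta\circ h}\le V_h/(1-\kappa V_h)$ when $\kappa V_h<1$. Define
\[
R_1=2x,\qquad R_\ell^{-1}=(\mathcal WR_{\ell-1})^{-1}-\kappa .
\]
For $\ell\le D$ we have $R_\ell^{-1}\ge\mathcal W^{1-\ell}/(2x)-2\kappa\ge\kappa$. Induction then gives $V_{u_j^{(\ell)}}\le R_\ell\le1$, so $V_g\le\|a\|_{\ell^1}$. The function
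\[
\sum_{T\ne\varnothing}(-x)^{|T|}\partial_Tg=\sum_S\big((1+2x)^{|S|}-1\big)\widehat g(S)\chi_S
\]
is bounded pointwise by $V_g$. For $|S|>k\ge L'$, its multiplier is at least $e^{xk}-1\ge e^{xk}/2$. Parseval's identity finishes the proof.
\hfill$\square$

\section{Lemma: A fractional Walsh moment}
\label{app:moment}

From here on, $C$ denotes an absolute constant that may change between occurrences. For scalar or vector-valued $h$, define the seminorm
\begin{equation}
\|h\|_H^2=\sum_S|S|^{4/3}\,|\widehat h(S)|^2 .
\end{equation}
The next lemma is a version on the cube of the theorem of Bourdaud and Meyer that $h\mapsto|h|$ is bounded on $L^2$ Sobolev spaces of order below $3/2$~\cite{BourdaudMeyer}. It serves only as a tool, and we include a proof because the constant must not depend on $N$. The use of random subcubes, and of the ratio of a difference to a value, follows ideas of Peres~\cite{Peres} and Kane~\cite{Kane}.

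\textbf{Lemma 2.} There is an absolute constant $C_1\ge4$ such that every real $h$ satisfies $\|\,|h|\,\|_H\le C_1\|h\|_H$. Under Eqs.~\eqref{eq:A} and \eqref{eq:B}, also $\|\eta\circ h\|_H\le C_1\kappa\|h\|_H$.

\textit{Proof.}
Let
\[
\Phi(x,y,y')=\frac{|yy'|}{\sqrt{x^2+y^2+y'^2}},\qquad \Phi(0,0,0)=0 .
\]
This function is Lipschitz on $\mathbb R^3$, being the modulus of a function that is homogeneous of degree one and smooth away from the origin.

\emph{(1) Affine functions.}
Let $\epsilon,\epsilon'\in\{\pm1\}^K$ be independent and uniform. Put $Y=\alpha\cdot\epsilon$, $Y'=\alpha'\cdot\epsilon'$ and $Z=z_0+Y+Y'$, with real coefficients. We claim that
\begin{equation}
\sum_{i,n=1}^K\E\,\Phi(Z,2\alpha_i,2\alpha'_n)^2\le CK^{3/5}\,\E\,\Phi(Z,2Y,2Y')^2 .
\label{eq:affine}
\end{equation}
By symmetry we may assume $|\alpha|\ge|\alpha'|>0$ and $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Set $\mu=|\alpha|^2/(z_0^2+|\alpha|^2)$.

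We have $\Phi(Z,2Y,2Y')^2\ge Y^2Y'^2/(z_0^2+Y^2+Y'^2)$, and the latter increases with $Y^2$ and $Y'^2$. By the Paley--Zygmund inequality, each of the independent events $|Y|\ge|\alpha|/2$ and $|Y'|\ge|\alpha'|/2$ has probability at least $3/16$. The expectation on the right of Eq.~\eqref{eq:affine} is thus at least $\mu|\alpha'|^2/C$.

The left side is at most $16|\alpha'|^2\sum_i\E G_i$, where $G_i=\alpha_i^2/(Z^2+\alpha_i^2)\le1$, and $G_i=0$ if $\alpha_i=0$. We use the Erd\H os--Littlewood--Offord theorem~\cite{Erdos}: a random signed sum with $i$ coefficients of modulus at least $\delta>0$ lies in a given interval of length $\delta$ with probability at most $i^{-1/2}$. Covering the line by intervals of length $|\alpha_i|$ gives $\E G_i\le Ci^{-1/2}$. This proves Eq.~\eqref{eq:affine} if $|z_0|\le|\alpha|$.

If $|z_0|>|\alpha|$, let $\Omega=\{|Z|<|z_0|/2\}$. Outside $\Omega$ we have $\sum_iG_i\le8\mu$. Hoeffding's inequality gives $\Pr(\Omega)\le2e^{-z_0^2/(16|\alpha|^2)}\le C\mu^5$. By H\"older's inequality,
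\[
\E[G_i1_\Omega]\le(\E G_i)^{4/5}\Pr(\Omega)^{1/5}\le Ci^{-2/5}\mu .
\]
Summing over $i$ proves Eq.~\eqref{eq:affine}.

\emph{(2) Comparison of two noise scales.}
A $\tau$-noise is a random $\xi\in\{\pm1\}^N$ with independent coordinates of mean $e^{-\tau}$. Write $\partial_\xi h(\sigma)=h(\sigma\xi)-h(\sigma)$, where the product is coordinatewise. For uniform $\sigma$ and independent $\tau$-noises $\xi,\xi'$, define
\[
\omega_h(\tau)=\|\partial_\xi\partial_{\xi'}h\|_2,\qquad Q(\tau)=\|\Phi(h,\partial_\xi h,\partial_{\xi'}h)\|_2 ,
\]
where the norms average over all random variables. Then $\omega_h(\tau)^2=4\sum_S(1-e^{-\tau|S|})^2\,\widehat h(S)^2$. Let $\|\cdot\|_*$ be the norm of $L^2((0,\infty),\tau^{-7/3}d\tau)$. By scaling, $\|\omega_h\|_*$ is an absolute positive multiple of $\|h\|_H$.

Take independent $\tau$-noises $\xi^{(1)},\dots,\xi^{(2K)}$, and define
\[
F(\epsilon)=h\Big(\sigma\prod_{i:\,\epsilon_i=-1}\xi^{(i)}\Big),\qquad\epsilon\in\{\pm1\}^{2K}.
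\]
For each $\epsilon$, the argument of $h$ is uniform and independent of the noises, and flipping $\epsilon_i$ multiplies it by $\xi^{(i)}$. Hence, for $i\ne n$,
\[
\|\partial_i\partial_nF\|_2=\omega_h(\tau),\qquad\|\Phi(F,\partial_iF,\partial_nF)\|_2=Q(\tau).
\]
If the two single flips are replaced by flips of the first $K$ and of the last $K$ coordinates, the second norm becomes $Q(K\tau)$.

Let $Z$ be the part of $F$ of degree at most one in $\epsilon$. By Parseval's identity,
\[
\|F-Z\|_2^2\le\frac1{16}\sum_{i<n}\|\partial_i\partial_nF\|_2^2\le K^2\omega_h(\tau)^2 .
\]
Since $\Phi$ is Lipschitz, replacing $F$ by $Z$ changes each of the above norms of $\Phi$ by at most $CK\omega_h(\tau)$. Take the root mean square over the $K^2$ pairs $i\le K<n$, and apply Eq.~\eqref{eq:affine} for fixed $\sigma$ and noises. This gives
\begin{equation}
Q(\tau)\le CK^{-7/10}\,Q(K\tau)+CK\,\omega_h(\tau).
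\end{equation}
The function $Q$ is bounded. It is also $O(\tau)$ as $\tau\to0$, because $\Phi$ vanishes unless both noises flip a spin. Thus $\|Q\|_*<\infty$, and $\|Q(K\,\cdot)\|_*=K^{2/3}\|Q\|_*$. Since $7/10>2/3$, a large absolute $K$ gives $\|Q\|_*\le C\|\omega_h\|_*$.

\emph{(3) Conclusion.}
The quantity $|x+y+y'|-|x+y|-|x+y'|+|x|$ has modulus at most $2\min(|y|,|y'|)$, and vanishes if $|x|\ge|y|+|y'|$. Its modulus is therefore at most $5\Phi(x,y,y')$. Since $h(\sigma\xi\xi')=h+\partial_\xi h+\partial_{\xi'}h+\partial_\xi\partial_{\xi'}h$, we get $\omega_{|h|}\le\omega_h+5Q$. This proves the first assertion.

For the second, write
\[
\eta(x)=\eta(0)+\frac{\eta'(\infty)+\eta'(-\infty)}2\,x+\frac12\int\eta''(y)\big(|x-y|-|y|\big)\,dy .
\]
The seminorm ignores constants, $|\eta'|\le1$, and $\int|\eta''|\le\pi\kappa$. Minkowski's inequality gives the claim after enlarging $C_1$.
\hfill$\square$

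\section{Theorem: A logarithmic-depth bound for additive feed-forward networks}
\label{app:main}

\textit{Proof of Theorem 1.}
Set
\begin{equation}
A=(C_1\kappa s)^D,\qquad\lambda=N^{0.3},\qquad\rho=\lfloor N^{0.6}\rfloor,\qquad t=N^{-0.48}.
\end{equation}
We write $X\preceq Y$ for $X\le(A\log N)^CY$. This notation is used only a bounded number of times, and never inside an induction over layers. Equation~\eqref{eq:depth} implies $A\le N^{c\log_2C_1}$ and $N\ge2^{2/c}$. By taking $c$ small, we may therefore assume that $N$ is large and that every factor hidden in $\preceq$ is at most $N^{0.005}$.

Equation~\eqref{eq:lip} and Lemma 2 give, for every preactivation layer $z=z^{(\ell)}$,
\begin{equation}
|z(\sigma)-z(\sigma')|\le A\sqrt{d(\sigma,\sigma')},\qquad
\sum_j|\nabla z_j(\sigma)|^2\le A^2N,\qquad
\sum_j\|z_j\|_H^2\le A^2N .
\label{eq:budget}
\end{equation}
For the last bound, note that $\|u^{(1)}\|_H^2=N$. An affine layer multiplies $\|\cdot\|_H$ by at most $s$, and an activation layer multiplies it by at most $C_1\kappa$.

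\emph{(1) Steep neurons at a typical configuration.}
Call a neuron \emph{steep} at $\sigma$ if
\[
|\nabla z_j(\sigma)|^2>\lambda\,(|z_j(\sigma)|+A)^2 .
\]
Let $\mathcal S(\sigma)$ be the sum of $|\nabla z_j(\sigma)|^2$ over the steep neurons of all layers. We claim that $\E\mathcal S\preceq N^{0.9}$.

Let $P_\tau v(\sigma)=\E_\xi v(\sigma\xi)$ for a $\tau$-noise $\xi$, and put $p=e^{-\tau}$. The identity
\[
\partial_iP_\tau v(\sigma)=-\frac{2p}{1-p^2}\,\E_\xi\big[(\xi_i-p)\,v(\sigma\xi)\big],
\]
familiar from Ref.~\cite{IvHV}, can be checked on characters. The variables $(\xi_i-p)/\sqrt{1-p^2}$ are orthonormal, so Bessel's inequality gives, pointwise,
\begin{equation}
|\nabla P_\tau v|^2\le\frac{4\|v\|_\infty^2}{e^{2\tau}-1}\le\frac{2\|v\|_\infty^2}{\tau}.
\label{eq:reverse}
\end{equation}

Take $\tau=32/\lambda$, and let $v_{j,R}=\frac12(|z_j+R|-|z_j-R|)$ be $z_j$ clipped to $[-R,R]$. Suppose that $j$ is steep at $\sigma$. Then $|z_j(\sigma)|+A\le A\sqrt N$ by Eq.~\eqref{eq:budget}. Hence one of the $O(\log N)$ numbers $R=2^nA\le2A\sqrt N$, $n\ge0$, satisfies
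\[
R/2<|z_j(\sigma)|+A\le R .
\]
For this $R$, the function $v=v_{j,R}$ agrees with $z_j$ at $\sigma$ and at all its neighbors. Thus $|\nabla v(\sigma)|^2>\lambda R^2/4$, whereas $|\nabla P_\tau v|^2\le\lambda R^2/16$ by Eq.~\eqref{eq:reverse}. It follows that
\[
|\nabla z_j(\sigma)|^2\le4\,|\nabla(v-P_\tau v)(\sigma)|^2 .
\]
For each fixed $j$ and $R$, the inequality $(1-e^{-x})^2\le x^{1/3}$ and Lemma 2 give
\[
\E|\nabla(v-P_\tau v)|^2=4\sum_S|S|(1-e^{-\tau|S|})^2\,\widehat v(S)^2\le4\tau^{1/3}\|v\|_H^2\le C\lambda^{-1/3}\|z_j\|_H^2 .
\]
Summing over $R$, neurons and layers proves the claim. By Markov's inequality, there is a set $\mathcal G$ containing at least half of the cube on which $\mathcal S\preceq N^{0.9}$.

In steps (2)--(4), fix $\sigma_*\in\mathcal G$ and let $\mathcal B$ be the Hamming ball of radius $\rho$ around it.

\emph{(2) The Jacobian is nearly constant on $\mathcal B$.}
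Let $J^{(\ell)}_{ji}=\partial_iz_j^{(\ell)}$, and let $\Delta_\ell=\max_{\sigma\in\mathcal B}\|J^{(\ell)}(\sigma)-J^{(\ell)}(\sigma_*)\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. We claim that
\begin{equation}
\Delta\equiv\max_\ell\Delta_\ell\preceq N^{0.45}.
\label{eq:stable}
\end{equation}

Put $\varphi(x,e)=\eta(x+e)-\eta(x)$, so that $\partial_iu_j=\varphi(z_j,J_{ji})$. The function $\varphi$ is $1$-Lipschitz in $e$. For $|e|\le A$ it also satisfies
\begin{equation}
|\varphi(x+y,e)-\varphi(x,e)|\le|e|\,\min\Big(2,\ \frac{10\kappa A|y|}{|x|+A}\Big).
\label{eq:phi}
\end{equation}
Indeed, the left side is at most $|e|\sup_{|e'|\le A}|\eta'(x+y+e')-\eta'(x+e')|$, and this supremum is at most $\min(2,\kappa|y|)$. That suffices if $|x|\le4A$ or $|y|\ge|x|/4$. Otherwise, every point between $x+e'$ and $x+y+e'$ has modulus at least $|x|/2$. There Eq.~\eqref{eq:B} gives $|\eta''|\le\kappa/|x|\le2\kappa/(|x|+A)$.

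Let $\sigma\in\mathcal B$ and $y=z(\sigma)-z(\sigma_*)$, so that $|y|^2\le A^2\rho$. Apply Eq.~\eqref{eq:phi} with $x=z_j(\sigma_*)$ and $e=J_{ji}(\sigma_*)$. Use the first entry of the minimum for neurons that are steep at $\sigma_*$, and the second for the others. This gives
\[
\sum_{j,i}\big|\varphi(z_j(\sigma),J_{ji}(\sigma_*))-\varphi(z_j(\sigma_*),J_{ji}(\sigma_*))\big|^2
\le4\mathcal S(\sigma_*)+100\kappa^2A^4\lambda\rho\equiv\Xi^2,
\]
and $\Xi\preceq N^{0.45}$. The Lipschitz property in $e$ now yields $\Delta_{\ell+1}\le s(\Delta_\ell+\Xi)$. Also $\Delta_2\le4s\sqrt\rho$, because $J^{(2)}_{ji}=-2W^{(2)}_{ji}\sigma_i$. Thus $\Delta\le Ds^D(\Delta_2+\Xi)$, which is Eq.~\eqref{eq:stable}.

\emph{(3) No neuron has a large gradient on $\mathcal B$.}
Fix a neuron and let $n_j=|\nabla z_j(\sigma_*)|$. After replacing $z_j$ by $-z_j$ if necessary, the positive part of $\nabla z_j(\sigma_*)$ has norm at least $n_j/\sqrt2$. Suppose that $n_j/\sqrt2>\Delta$. At every point of $\mathcal B$, the positive part of $\nabla z_j$ has norm at least $n_j/\sqrt2-\Delta$. Some flip therefore raises $z_j$ by at least $(n_j/\sqrt2-\Delta)/\sqrt N$.

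Starting from $\sigma_*$, make $\rho$ such flips. The path stays in $\mathcal B$, and by Eq.~\eqref{eq:budget} the total increase is at most $A\sqrt\rho$. In all cases, then, $n_j/\sqrt2\le\Delta+A\sqrt{N/\rho}$. With Eq.~\eqref{eq:stable}, this gives
\begin{equation}
\gamma\equiv\max_{\ell,j}\ \max_{\sigma\in\mathcal B}|\nabla z^{(\ell)}_j(\sigma)|\preceq N^{0.45}.
\label{eq:gamma}
\end{equation}

\emph{(4) Higher differences on $\mathcal B$.}
Use Appendix~\ref{app:calculus} with center $\sigma_*$ and radius $\rho$. For a vector-valued $h$, put $\mathcal E(h)=\sum_{r\ge2}[h]_rt^r$. Let $\delta=2\kappa\gamma t^2A\sqrt N$. We claim that each preactivation layer $z$ satisfies
\begin{equation}
\kappa\big(\gamma t+\mathcal E(z)\big)\le\tfrac12\quad\Longrightarrow\quad\mathcal E(\eta(z))\le2\,\mathcal E(z)+\delta .
\label{eq:step}
\end{equation}

Let $M(x)=\gamma x+\sum_{r\ge2}[z]_rx^r$, and write $(1-\kappa M(x))^{-1}=\sum_{n\ge0}\psi_nx^n$. Fix $r\ge2$ and $\sigma$ with $d(\sigma,\sigma_*)\le\rho-r$. Let $y$ be the affine function defined by $y(\sigma^T)=z(\sigma)+\sum_{i\in T}\partial_iz(\sigma)$. Then
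\[
\eta(z_j)=\eta(y_j)+(z_j-y_j)\Psi_j,\qquad\Psi_j=\int_0^1\eta'\big((1-\theta)y_j+\theta z_j\big)\,d\theta .
\]

For the first term, $|\nabla y_j|$ equals $|\nabla z_j(\sigma)|\le\gamma$ everywhere, and the higher differences of $y_j$ vanish. Lemma 1(3) gives $|\eta(y_j)|_r(\sigma)\le\kappa^{r-1}|\nabla z_j(\sigma)|^r$. Summing squares over $j$ and using Eq.~\eqref{eq:budget}, we get
\[
|\eta(y)|_r(\sigma)\le(\kappa\gamma)^{r-1}A\sqrt N .
\]

For the second term, each $h=(1-\theta)y_j+\theta z_j$ satisfies $M_h\ll M$. Lemma 1(3) with $\phi=\eta'$, together with $|\eta'|\le1$, gives $[\Psi_j]_n\le\psi_n$ for all $n\ge0$. At the point $\sigma$, the differences of $z-y$ of orders $0$ and $1$ vanish, and the others equal those of $z$. The product bound of Lemma 1(3) and Minkowski's inequality in $j$ therefore bound the second term by $\sum_{q=2}^r[z]_q\psi_{r-q}$.

Neither bound depends on $\sigma$, so
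\[
[\eta(z)]_r\le(\kappa\gamma)^{r-1}A\sqrt N+\sum_{q=2}^r[z]_q\,\psi_{r-q}.
\]
Multiplying by $t^r$ and summing over $r\ge2$ proves Eq.~\eqref{eq:step}.

By Eq.~\eqref{eq:gamma}, $\kappa\gamma t\preceq N^{-0.03}$ and $\kappa A\delta\preceq N^{-0.01}$, so both are at most $1/4$. We also have $\mathcal E(z^{(2)})=0$ and $\mathcal E(z^{(\ell+1)})\le s\,\mathcal E(u^{(\ell)})$. Induction with Eq.~\eqref{eq:step} gives
\[
\mathcal E(u^{(\ell)})\le\delta\sum_{n=0}^{\ell-2}(2s)^n\le(2s)^{\ell-1}\delta .
\]
The hypothesis of Eq.~\eqref{eq:step} holds at each step because $\mathcal E(z^{(\ell)})\le(2s)^D\delta\le A\delta$. In particular $\mathcal E(u^{(D)})\le1$, so
\begin{equation}
|g|_r(\sigma)\le|a|\,t^{-r}\qquad\text{for } r\ge2\text{ and } d(\sigma,\sigma_*)\le\rho-r .
\label{eq:local}
\end{equation}

\emph{(5) From balls to the cube.}
Let $k=N^{0.99}$ and $r=\lfloor t\sqrt k\rfloor=\lfloor N^{0.015}\rfloor$, so that $2\le r\le\rho/2$. Since $\sigma_*\in\mathcal G$ was arbitrary, the bound in Eq.~\eqref{eq:local} holds whenever $d(\sigma,\mathcal G)\le\rho/2$.

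By McDiarmid's inequality~\cite{McDiarmid}, a function that changes by at most $1$ under each flip exceeds its mean by $x$ or more with probability at most $e^{-2x^2/N}$. The same bound holds for deviations below the mean. The function $d(\cdot,\mathcal G)$ vanishes on half of the cube, so its mean is at most $\sqrt N$. Hence
\[
\Pr\big(d(\sigma,\mathcal G)>\rho/2\big)\le e^{-N^{0.2}/4}.
\]
On this exceptional set we use $|\partial_Tg|\le2^r|a|A$, which gives $|g|_r\le|a|A(2\sqrt N)^r$. Altogether,
\[
\big\|\,|g|_r\big\|_2\le|a|\,t^{-r}+|a|A(2\sqrt N)^re^{-N^{0.2}/8}\le2|a|\,t^{-r}.
\]
Equation~\eqref{eq:tail} now gives $\|g^{>k}\|_2\le2^{1-r}|a|\le|a|e^{-N^{0.01}}$.
\hfill$\square$

\section{Depth thresholds and examples}
\label{app:examples}

\textit{Lower bounds in Theorem 3.}
For $\tanh$, apply the Corollary with $\kappa=3$ and $\log(6s)\le2\log s$. For $\cos$, suppose that $D\le(1-\delta)\sqrt{\log_sN}$ with fixed $0<\delta<1$. Then $L\le N^{(1-\delta)/2}$ for large $N$. Theorem 2(i) with $k=N^{1-\delta/2}$ gives $\|g^{>k}\|_2\le2N\,2^{-N^{\delta/4}}$, and the overlap tends to zero by Eq.~\eqref{eq:overlap}.

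\textit{Upper bound for $\tanh$.}
Every $F:\{0,\dots,k\}\to\{\pm1\}$ can be written as
\[
F(n)=c_0+\sum_{j=1}^kc_j\tanh(2n-2j+1),\qquad|c_j|\le2\quad(j\ge1).
\]
Indeed, the equations for $F(n)-F(n-1)$ have the matrix $\tanh(2n-2j+1)-\tanh(2n-2j-1)$. Its entries are positive, its row sums are below $2$, and its diagonal is $2\tanh1$. It is therefore diagonally dominant with margin at least $4\tanh1-2>1$.

Thus a symmetric Boolean function of $k$ signs $y_i$ is an affine function of $k$ neurons $\tanh(\sum_iy_i+b_j)$, with coefficients of modulus at most $2$. Let layer $2$ compute the $N/2$ dimer factors of $f_{XZ}$ in this way. Let each later layer multiply the current signs in groups of at most $k=\lfloor(s/2)^{2/3}\rfloor\ge2$.

The weight matrices are block diagonal. Each block has at most $k$ rows, at most $k^2$ columns and entries of modulus at most $2$, so its operator norm is at most $2k^{3/2}\le s$. The result is $f_{XZ}$, with $D=2+\lceil\log_k(N/2)\rceil$, width at most $N$ and $|a|\le s$.

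\textit{Upper bound for $\cos$.}
Let $q$ be the largest power of two not exceeding $(2s/\pi)^2$. Then $q\ge s$, since $s\ge6$. A dimer factor equals $\sqrt2\cos[\frac\pi4(\sigma_{2i-1}+\sigma_{2i}-1)]$. Let layer $2$ hold two copies of each of these cosines. Its operator norm is $\pi/2$, and each dimer factor is $e\cdot u^{(2)}$ for a unit vector $e$.

Suppose that layer $2+n$ holds signs $y_i=e_i\cdot u^{(2+n)}$, where the $e_i$ have disjoint supports and norm $q^{-n/2}$. Split the signs into groups of at most $k=q^{n+1}$, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. For each group, use the $k$ neurons
\begin{equation}
\cos\Big[\frac\pi2\sum_i\mathsf H_{ji}(y_i-1)\Big]=\prod_iy_i,\qquad j=1,\dots,k .
\end{equation}
The new weight matrix has operator norm at most $\frac\pi2\sqrt k\,q^{-n/2}=\frac\pi2\sqrt q\le s$. The product is the average of these $k$ neurons, so it is read by a vector of norm $q^{-(n+1)/2}$. This continues the induction.

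After $n$ such layers, one sign can collect $q^{n(n+1)/2}$ dimers. We therefore obtain $f_{XZ}$ with $D\le3+\sqrt{2\log_sN}$ and $|a|\le1$. Each layer after layer $2$ has at most $N/2+k$ neurons, and $k=N^{o(1)}$, so the width is at most $N$ for large $N$. This completes the proof of Theorem 3.
\hfill$\square$

\textit{A single neuron.}
The first inequality in Eq.~\eqref{eq:neuron} follows from the flat spectrum of $f_Y$. For the second, use the standard sine transform
\[
\tanh(\beta\Sigma)=\int_0^\infty\sin(y\Sigma)\,\nu(y)\,dy,\qquad\nu(y)=\frac1{\beta\sinh(\pi y/2\beta)} .
\]
Since $\E\cos(y\Sigma)=\cos^Ny$,
\[
I\equiv\E\big[\sin(\pi\Sigma/4)\tanh(\beta\Sigma)\big]=\frac12\int_0^\infty h(y)\,\nu(y)\,dy,\qquad
h(y)=\cos^N(y-\tfrac\pi4)-\cos^N(y+\tfrac\pi4).
\]
For even $N$, we have $h\ge0$ on $[0,\pi/2]$ and $h(y+\pi/2)=-h(y)$. Also $\nu(y+\pi/2)\le\nu(y)/2$. The integral is thus an alternating series, and $I\ge\frac14\int_0^{\pi/2}h\nu$.

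On $[\pi/4-\beta/2,\pi/4]$, the condition $\beta\le N^{-1/2}$ gives $h\ge3/4$, and $\nu\ge(2/\beta)e^{-\pi^2/(8\beta)}$. Hence $|\langle f_Y,\tanh(\beta\Sigma)\rangle|\ge I\ge\frac3{16}e^{-\pi^2/(8\beta)}$.

\textit{ReLU activations and unbounded readouts.}
With ReLU, piecewise linear interpolation computes the dimer factors in layer $2$ and their product in layer $3$, with polynomially bounded width and weights. By homogeneity, both hidden layers can be rescaled to operator norm $1$ at a polynomial cost in $|a|$.

With $\tanh$, choose $b$ so that no derivative of $\tanh$ of order at most $N$ vanishes at $b$. Differentiating $\tanh(w\cdot\sigma+b)$ at $w=0$, once in each $w_i$ with $i\in S$, gives a nonzero multiple of $\chi_S$. The neurons with $|w|\le2^{-N/2}$ therefore span all functions on the cube. Some $2^N$ of them form a basis, and their weight matrix has operator norm at most $1$.

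\end{document}
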